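# The price of limiting the number of flights in the min max multi-trip drone location arc routing problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing; Multi-trip; Length constraints; Worst-case analysis

## Abstract

In the Min Max Multi-Trip drone Location Arc Routing Problem (MM-MT-dLARP), a drone may make any number of flights of cost at most $L$, but the integer formulation allows only $K$ of them. We determine the worst-case increase in makespan caused by this limit. We consider planar instances with Euclidean deadheading, in which servicing is no cheaper than deadheading. Suppose that some solution has at most $K_0$ flights per drone and a makespan of at most $K_0L$ plus the cheapest truck round trip. The second condition is automatic when all truck costs are equal. For $K_0\le K\le 2K_0-1$, the worst-case loss is $\Theta\big(L(2K_0-1-K)^2/K_0^{3/2}\big)$. For $K=K_0\ge2$ this is $\Theta(L\sqrt K)$, and it becomes $\Theta(L\sqrt K+\eta LK)$ if the lines are digitized into edges of service cost at most $\eta L$, with $\eta\le1/4$. The method also applies to distance-constrained vehicle routing in the Euclidean plane without service times. There, if the minimum total length is $T\ge L$, then $T/L+O(\sqrt{T/L})$ vehicles suffice. This error term has the best possible order, and the bound asymptotically removes the classical factor 2 between the two objectives.

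## 1. Introduction

A drone that inspects power lines, pipelines or roads can seldom finish its task with one battery. Its work is divided into flights, and a plan can be judged by their total duration or by their number. These criteria may disagree, because filling a battery can require a detour. This paper studies how large the disagreement can be.

Campbell et al. (2018) introduced arc routing problems in which drones fly off the network and may enter or leave a line anywhere. Corberán et al. (2025) add trucks, which carry the drones to selected launching points, and minimize the makespan. Their problem, the MM-MT-dLARP, does not restrict the number of flights. To formulate its digitized version, the MM-MT-LARP, they fix a maximum number $K$ of flights per drone, taken from a heuristic solution. They observe that this may exclude better solutions, but do not quantify the loss.

Related conflicts appear in other drone problems. Bereg et al. (2024) cover collinear segments with one drone, minimizing either the number of flights or their total length, and the two objectives lead to different solutions. Díaz-Báñez et al. (2026) prove that the min–max version is strongly NP-hard for two drones. Calamoneri et al. (2022) report, for a node routing problem, that minimizing the completion time leads to more trips than minimizing distance.

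The closest worst-case result is due to Li et al. (1992). For the Distance-Constrained Vehicle Routing Problem (DVRP), they show that the number of vehicles and the total distance are equivalent objectives up to a factor 2. The reason is that two tours that fit together within the range can be merged. Approximation algorithms for the number of vehicles are given by Nagarajan and Ravi (2012) and Friggstad and Swamy (2014). We know of no earlier bound that reduces this factor asymptotically in the plane.

Our contribution is to find the order of the loss caused by $K$. Take the range as the unit of cost. Assume for now that all truck costs are equal and that $K_0$ flights per drone are enough to service the lines. Merging shows that $K=2K_0-1$ loses nothing, and that a limit $K\ge K_0$ which is $j$ units lower loses at most $j/2$. We prove that the worst-case loss in the continuous problem is in fact
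$$\Theta\big(j^2/K_0^{3/2}\big).$$
For $K=K_0\ge 2$, the worst-case ratio between the two optima is therefore $1+\Theta(1/\sqrt K)$, whereas without intermediate points it is $2K/(K+1)$. We extend the analysis to unequal truck costs, under a condition on $K_0$, and to digitized lines. The upper bounds respect the range exactly and do not depend on the number or shape of the lines.

Section 2 gives the definitions. Section 3 proves the upper bounds and Section 4 constructs instances that match them. Section 5 collects the results and applies them to the DVRP, and Section 6 concludes.

## 2. The price of limiting the number of flights

An MM-MT-dLARP instance consists of finitely many rectifiable lines in the plane, a finite set $\mathcal D$ of launching points with truck costs $c_{0d}\ge0$, a number $P$ of trucks, and a range $L$. We scale so that $L=1$. Deadheading costs the Euclidean distance. The cost of servicing part of a line, in either direction, is proportional to the length of that part and no smaller than that length. Lines may pass through launching points.

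A *flight* from $d$ is a closed route through $d$ made of finitely many serviced arcs and straight deadheading moves. Its cost is denoted by $|F|$, and it is *feasible* if $|F|\le1$. A *solution* selects at most $P$ launching points and a finite family of feasible flights from each, so that the serviced arcs partition the lines up to endpoints. Its *makespan* is the largest value of $2c_{0d}+T_d$ over the selected points, where $T_d$ is the total cost of the flights from $d$.

In the MM-MT-LARP, the lines are called *required edges* and each must be serviced in one piece. Consecutive deadheading moves can be replaced by a single one, so this description is equivalent to the one on a complete graph. For $\eta>0$, an instance has *mesh $\eta$* if every required edge has service cost at most $\eta$. Instances of *mesh $0$* are those of the continuous problem.

Let $t_K$ be the infimum of the makespans of the solutions with at most $K$ flights per drone, and let $t_\infty$ be the infimum over all solutions. Write $c=\min_{d}c_{0d}$. A positive integer $K_0$ is *admissible* if some solution has at most $K_0$ flights per drone and makespan at most $2c+K_0$.

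With equal truck costs, admissibility just means that $K_0$ flights per drone suffice. In general, a heuristic solution with at most $k$ flights per drone and makespan $U$ provides the admissible value $\max\{k,\lceil U-2c\rceil\}$. Without a condition on the makespan the loss is unbounded (Remark 2).

The *price of the limit $K$* is
$$\Lambda_\eta(K_0,K)=\sup\,(t_K-t_\infty),$$
where the supremum is over all instances of mesh $\eta$ for which $K_0$ is admissible. Throughout, $K_0\le K\le2K_0-1$, we abbreviate this quantity to $\Lambda_\eta$, and
$$j=2K_0-1-K,\qquad \alpha=\max\{0,\;K_0-(K+1)(1-2\eta)\},\qquad \beta=\frac{j}{\sqrt{K_0}}\Big(\frac{j}{K_0}+\eta\Big).$$

### 2.1. Merging flights

We first adapt the argument of Li et al. (1992). Two flights from $d$ with total cost at most 1 can be *merged* into one. A family of flights from $d$ is *irreducible* if no two of them can be merged. Any $n\ge2$ flights of an irreducible family have total cost greater than $n/2$.

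Let $K_0$ be admissible and $\varepsilon>0$. There is a solution with makespan $t\le\min\{t_\infty+\varepsilon,\,2c+K_0\}$ in which the family of every drone is irreducible. We call it a *reference solution*. If one of its drones makes $n$ flights of total cost $T$, then
$$T\le K_0,\qquad n\le2K_0-1,\qquad t_K-t\le K_0-T. \tag{1}$$
The first and last inequalities follow from $2c+T\le t\le 2c+K_0$ and $t_K\le2c+K_0$. The second follows from irreducibility.

**Proposition 1.** *For every $\eta\ge0$, we have $\Lambda_\eta\le j/2$. Moreover, $t_K>t_\infty$ implies $t_\infty\ge(K+1)/2$.*

**Proof.** If no drone of a reference solution makes more than $K$ flights, then $t_K\le t$. Otherwise, some drone has $t\ge T>(K+1)/2$, and (1) gives $t_K-t\le j/2$. Both statements follow by letting $\varepsilon\to0$. ♦

In particular, the limit $2K_0-1$ loses nothing, so larger limits need not be considered.

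## 3. Upper bounds

All the modifications in this section involve flights from a single launching point $d$. They change neither the selected points nor the arcs assigned to each drone.

### 3.1. The crossover of two flights

Let $F(s)$ be the position of flight $F$ after it has spent cost $s$. This point is within distance $s$ of $d$. We call $s\in[0,|F|]$ a *cut instant* if it is not interior to the service of a required edge. In the continuous problem, every instant is a cut instant. The cut instants form a closed set that contains $0$ and meets every closed subinterval of $[0,|F|]$ of length $\eta$.

Let $s_F$ and $s_G$ be cut instants of two flights $F$ and $G$, and let $g=\|F(s_F)-G(s_G)\|$. Their *crossover* replaces them with two new flights. The *head flight* follows $F$ until $s_F$, deadheads to $G(s_G)$, and follows $G$ backwards to $d$. The *tail flight* joins the two remaining parts in the same way. Their respective costs are
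$$s_F+s_G+g\qquad\text{and}\qquad |F|+|G|-s_F-s_G+g. \tag{2}$$
The same arcs are serviced, and the total cost increases by $2g$.

This is the usual 2-opt exchange between two routes. What matters here is the choice of cut instants. If all flights are cut at about the same instant, the cost of the head flight is almost determined in advance, so we are free to choose the closest pair.

Among $p\ge2$ points in a disc of radius $R$, the smallest distance $g$ satisfies
$$g\le\frac{2R}{\sqrt p-1}. \tag{3}$$
Indeed, the open discs of radius $g/2$ about the points are disjoint and lie in a disc of radius $R+g/2$, so $p(g/2)^2\le(R+g/2)^2$. Square-root estimates of this kind are classical for planar tours and matchings (Few, 1955; Supowit et al., 1983).

### 3.2. Filling the flights

**Proposition 2.** *Let $0\le\eta\le1/4$. Any $n$ feasible flights from $d$ with total cost $T$ can be replaced by $n'$ feasible flights from $d$ that service the same arcs and have total cost $T'$, where*
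$$T'\le T+4\sqrt n\qquad\text{and}\qquad(1-2\eta)\,n'\le T+4\sqrt n .$$

**Proof.** Each flight is either *active* or *retired*, and initially all are active. While there are $m\ge3$ active flights, put $h=1/\sqrt{m-1}$ and perform the first step below that applies.

(a) If two active flights can be merged, merge them into one active flight.

(b) If an active flight costs at least $1-h-\eta$, retire it.

(c) Otherwise, choose $m-1$ active flights of cost greater than $1/2$, which exist because (a) does not apply. For each of them, let $s_F$ be the last cut instant not exceeding $(1-h)/2$. Then $s_F\ge(1-h)/2-\eta$. By (3), two of the points $F(s_F)$ are at distance
$$g\le\frac{1-h}{\sqrt{m-1}-1}=h.$$
Apply the crossover to the corresponding flights $F$ and $G$. Retire the head flight and keep the tail flight active.

In step (c), by (2), the head flight costs at most $1$ and the tail flight costs at most
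$$|F|+|G|-(1-2\eta)+2h. \tag{4}$$
Since (b) does not apply, $|F|$ and $|G|$ are smaller than $1-h-\eta$, and so (4) is smaller than 1. Hence both flights are feasible.

Let $\Psi$ be the total cost of the active flights plus $1-2\eta$ times the number of retired flights. Initially $\Psi=T$. Step (a) leaves $\Psi$ unchanged, step (b) increases it by at most $h$, and step (c) increases it by at most $2h$, by (4). The total cost of all flights also increases by at most $2h$ per step. Each step reduces $m$ by one, so each of the two accumulated increases is at most
$$\sum_{m=3}^{n}\frac2{\sqrt{m-1}}\le4\sqrt n-4 .$$

At the end, at most two flights are active, and we merge them if possible. The number of active flights then exceeds their total cost by at most 1. Therefore $(1-2\eta)n'\le\Psi+1\le T+4\sqrt n$. ♦

### 3.3. Removing one flight

When the average cost is only slightly above $1/2$, the flights can be cut near $d$. The cut points then lie in a small disc, and the crossover is cheaper.

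**Proposition 3.** *Let $0\le\eta\le1/8$ and $1\le x\le n/100$. Any $n$ feasible flights from $d$ with total cost at most $n/2+x$ can be replaced by $n-1$ feasible flights from $d$ that service the same arcs. The total cost increases by at most*
$$\min\Big\{\frac12,\ \frac{28}{\sqrt n}\Big(\frac xn+\eta\Big)\Big\}.$$

**Proof.** We may assume that the family is irreducible. Put $u=2x/n\le1/50$, and call a flight *short* if it costs at most $1/2+u$.

The number $p$ of short flights exceeds $n/2$. Otherwise we could select $\lceil n/2\rceil$ flights that are not short. The remaining flights have average cost greater than $1/2$, so the total would exceed $n/2+un/2=n/2+x$. Hence $p>n/2\ge50$. By irreducibility, every short flight costs more than $1/2-u$.

Let $s=2u+\eta/4$ and $R=s+\eta$, so that $R<1/5$. Choose a cut instant in $[s,R]$ on each short flight. By (3) and $\sqrt p>7$, two of the corresponding points are at a distance $g$ with
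$$g\le\frac R3\qquad\text{and}\qquad 2g\le\frac{14R}{3\sqrt p}\le\frac{7R}{\sqrt n}. \tag{5}$$
Apply the crossover to these two flights. The tail flight costs at most
$$1+2u-2s+\frac R3=1-\frac{4u}3-\frac{\eta}{12}\le1 .$$
The head flight costs at most $7R/3<7/15$. It can be merged with a third short flight, because $7/15+1/2+1/50<1$.

This leaves $n-1$ feasible flights. The increase in cost is $2g$, and both bounds follow from (5), since $R<1/5$ and $R\le4(x/n+\eta)$. ♦

### 3.4. Bounds on the makespan

**Proposition 4.**

*(a) If $0\le\eta\le1/4$, then $\Lambda_\eta\le\alpha+4\sqrt{2K_0}$.*

*(b) If $0\le\eta\le1/8$ and $j\le K_0/100$, then $\Lambda_\eta\le28\beta$.*

**Proof.** Take a reference solution with makespan $t$. Since $\varepsilon$ is arbitrary, it is enough to bound $t_K-t$.

(a) Apply Proposition 2 to every drone, recalling that $n<2K_0$. If every drone ends with at most $K$ flights, then $t_K\le t+4\sqrt{2K_0}$. Otherwise, some drone ends with $n'\ge K+1$ flights, and its original total cost satisfies
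$$T\ge(K+1)(1-2\eta)-4\sqrt{2K_0}.$$
The last inequality in (1) then gives the result.

(b) While a drone has $n>K$ flights, apply Proposition 3 with $x=2K_0-n$. We have $1\le x\le j\le n/100$. The required bound on the total cost is $n/2+x=2K_0-n/2$. It holds initially by (1). It continues to hold because each application raises the bound by $1/2$ and the cost by at most $1/2$.

There are at most $j$ applications per drone, and each costs at most $28(j/K_0+\eta)/\sqrt{K_0}$. Hence $t_K\le t+28\beta$. ♦

## 4. Worst-case instances

The bounds in this section are trivial for $j=0$, so we assume $j\ge1$.

### 4.1. Flower instances

Put
$$N=K+\lceil j/2\rceil,\qquad i=2K_0-N=\lfloor j/2\rfloor+1,\qquad q=\lceil\sqrt N\,\rceil .$$
Then $j/2<i<K_0$. Also $q\le2\sqrt{K_0}$, because $q^2\le2(N+1)\le4K_0$. Given $0<r\le1/8$, let
$$\rho=\frac r{13q}\ \ge\ \frac{r}{26\sqrt{K_0}}. \tag{6}$$

Choose $N$ *centers* among the points $(6a\rho,6b\rho)$, with $a,b\in\{1,\dots,q\}$. Each center has a closed *inner disc* of radius $\rho$ and an open *outer disc* of radius $2\rho$. The outer discs are disjoint.

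For each center $z=(6a\rho,6b\rho)$, draw two *stems* from the origin $o$ to the points $z\pm(\rho/2,0)$. A stem goes straight to a point $(3\rho,y)$, then horizontally to the abscissa of its end, and then vertically up to its end. The heights $y$ are chosen in $(6b\rho-4\rho,\,6b\rho-2\rho)$ and, within each row $b$, decrease strictly as the abscissa of the end increases.

The stems meet only at $o$, and each enters only the outer disc of its own center. Each is monotone in both coordinates, so its length is at most $13q\rho=r$.

Join the ends of the two stems of $z$ by a *coil*, a simple polygonal arc in the upper half of the interior of the inner disc. The coil can be given any length greater than $\rho$. The two stems and the coil form a closed line, called a *petal*, and the $N$ petals form the *flower*. The flower lies within distance $r$ of $o$. Service costs are equal to lengths, and $S$ denotes the total length.

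The next proof uses the annuli between the discs as moats, in the sense of Jünger and Pulleyblank (1995).

**Proposition 5.** *Suppose that the flower is serviced by flights from a point outside the outer discs, and that $k$ of the inner discs are each visited by at least two flights. Then the total cost is at least $S+2k\rho$.*

**Proof.** Let $z$ be the center of one of these $k$ discs, and define
$$\varphi(w)=\min\{2\rho,\max\{\rho,\|w-z\|\}\}.$$
The total variation of $\varphi$ along a flight that visits the inner disc is at least $2\rho$. Over all flights it is therefore at least $4\rho$.

The serviced arcs account for exactly $2\rho$, because $\varphi$ is monotone along each of the two stems of $z$ and constant on its coil and on the other petals. The deadheading moves thus account for at least $2\rho$. Since $\varphi$ is 1-Lipschitz and constant outside the outer disc, these moves have length at least $2\rho$ inside that disc. We now add over the $k$ disjoint outer discs. ♦

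**Proposition 6.** *For every $\eta\ge0$, we have $\Lambda_\eta\ge j^2/(624K_0^{3/2})$. One truck and one launching point, with zero truck cost, are enough for this bound.*

**Proof.** Take $r=i/(12K_0)$, give every coil length $1/2$, and let $o$ be the only launching point. Consider first the continuous problem. Each petal has length at most $1/2+2r<1$ and is itself a feasible flight, so $t_\infty=S$.

To see that $K_0$ is admissible, we use tour splitting (Frederickson et al., 1978). Concatenate the petals, cut the resulting closed walk into $K_0$ parts of equal length, and join the ends of each part to $o$. Each flight costs at most
$$\frac{N(1/2+2r)}{K_0}+2r\le1-\frac{i}{2K_0}+6r=1 .$$

A flight that services two entire coils costs more than 1. In a solution with at most $K$ flights, at least $N-K\ge j/2$ coils are therefore shared by two or more flights. Proposition 5 and (6) give
$$t_K-t_\infty\ge j\rho\ge\frac{j}{26\sqrt{K_0}}\cdot\frac{j}{24K_0}.$$

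For $\eta>0$, digitize the petals at $o$, at the cut points used above, and at enough further points to obtain mesh $\eta$. Both solutions described remain available, and $t_K$ cannot decrease. ♦

**Remark 1.** Deleting an initial piece of length $\varepsilon$ from every stem gives pairwise disjoint lines that avoid the launching point. The same proof then yields the bound up to an error $2N\varepsilon$.

**Proposition 7.** *If $0<\eta\le1/8$, then $\Lambda_\eta\ge j\eta/(26\sqrt{K_0})$.*

**Proof.** Take $r=\eta$, and choose the coils so that every petal has length exactly $1/2$. Make each stem a single required edge, and divide the coils into required edges of cost at most $\eta$. There is one truck and two launching points: $A=(-\varepsilon,0)$, with $c_{0A}=0$ and $\varepsilon>0$ small, and $B=o$, with $2c_{0B}=i/2$.

From $B$, the petals can be serviced in pairs by $\lceil N/2\rceil\le K_0$ flights, with makespan $N/2+i/2=K_0$. Thus $K_0$ is admissible. No solution from $B$ has a smaller makespan.

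From $A$, one flight per petal gives $t_\infty\le N/2+2N\varepsilon$. No feasible flight from $A$ services two entire petals, so with at most $K$ flights at least $N-K\ge j/2$ petals are shared. Every required edge of a petal meets its inner disc. By Proposition 5, the cost is then at least $N/2+j\rho$.

Since $j\rho\le j/4<i/2$, we obtain $t_K\ge N/2+j\rho$ whichever point is selected. Now let $\varepsilon\to0$ and use (6). ♦

### 4.2. Instances with parallel edges

**Proposition 8.** *If $0\le\eta\le1/4$, then $\Lambda_\eta\ge\alpha$.*

**Proof.** We may assume $\alpha>0$, which implies $\eta>0$. Let
$$k=\lfloor1/(2\eta)\rfloor-1\ge1,\qquad b=1/2-(k+1)\eta\ge0.$$
For small $\varepsilon>0$, place the points $A,B,v,w$ on the horizontal axis at abscissas $-b-\varepsilon$, $-b$, $0$ and $\eta-\varepsilon^2$, respectively. Join $v$ and $w$ by $M=2(kK+1)$ slightly curved required edges, each with service cost $\eta$. There is one truck, and the launching points are $A$ and $B$.

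A flight from $B$ that services $\ell\ge1$ edges costs at least $2b+\ell\eta$, and equality is possible when $\ell$ is even. It can therefore service up to $2(k+1)$ edges. The least total flight cost from $B$ is $T_B=M\eta+2bn_B$, attained with $n_B=\lceil(kK+1)/(k+1)\rceil$ flights. Since
$$\frac{kK+1}{k+1}\le(K+1)\frac{k}{k+1}\le(K+1)(1-2\eta)<K_0,$$
we have $T_B\le n_B\le K_0$. Set $c_{0A}=0$ and $2c_{0B}=K_0-T_B$. Then $K_0$ is admissible, and the best makespan from $B$ is exactly $K_0$.

From $A$, use $K$ flights that service $2k$ edges each and one flight that services two. Each costs at most $2(b+\varepsilon)+2k\eta=1-2\eta+2\varepsilon$. Hence $t_\infty\le(K+1)(1-2\eta+2\varepsilon)$.

With at most $K$ flights from $A$, some flight would service at least $2k+1$ edges, of which at least $k+1$ in the same direction. Being closed, it would cross the vertical strip between $v$ and $w$ at least $2(k+1)$ times. It would also cross the strip between $A$ and $v$ twice, so its cost would be at least
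$$2(b+\varepsilon)+2(k+1)(\eta-\varepsilon^2)=1+2\varepsilon-2(k+1)\varepsilon^2>1 .$$
The limit $K$ therefore forces the truck to go to $B$, and $t_K=K_0$. Let $\varepsilon\to0$. ♦

**Remark 2.** In this instance, increasing $c_{0B}$ makes $t_K-t_\infty$ arbitrarily large while $K_0$ flights remain sufficient. This is why admissibility includes a condition on the makespan.

**Remark 3.** Propositions 7 and 8 use unequal truck costs. For $K=K_0$, a loss linear in $K$ also occurs with zero truck costs. Fix an integer $k\ge1$. Place $K$ launching points and $K(kK+1)$ short edges, each of service cost slightly above $1/(k+1)$, in a sufficiently small disc. Add a distant launching point from which a flight can service only one edge, at a cost close to 1, and let $P=K+1$.

The nearby drones service at most $k$ edges per flight, so the limit $K$ forces the distant drone to make $K$ flights. Without the limit, the nearby drones finish in time close to $(kK+1)/(k+1)$. The worst-case loss on these instances is thus at least $(K-1)/(k+1)$.

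## 5. Results

### 5.1. The order of the price

**Proposition 9.** *Let $K_0\le K\le2K_0-1$.*

*(a) If $0\le\eta\le1/8$, then $\Lambda_\eta=\Theta(\alpha+\beta)$, with absolute constants. In particular, for the MM-MT-dLARP,*
$$\Lambda_0(K_0,K)=\Theta\Big(\frac{(2K_0-1-K)^2}{K_0^{3/2}}\Big).$$

*(b) If $0\le\eta\le1/4$, then $\alpha\le\Lambda_\eta\le\alpha+4\sqrt{2K_0}$.*

*(c) If $\eta\ge1/4$, then $\Lambda_\eta=(2K_0-1-K)/2$.*

**Proof.** (a) Propositions 6, 7 and 8 give $\alpha+\beta\le651\Lambda_\eta$. If $j\le K_0/100$, Proposition 4(b) gives $\Lambda_\eta\le28\beta$. Otherwise $\beta\ge10^{-4}\sqrt{K_0}$, and Proposition 4(a) gives $\Lambda_\eta\le\alpha+6\cdot10^4\beta$. For $\eta=0$ we have $\alpha=0$.

(b) This combines Propositions 4(a) and 8.

(c) For $\eta=1/4$ we have $\alpha=j/2$, and $\Lambda_\eta$ is nondecreasing in $\eta>0$. The claim follows from Propositions 1 and 8. ♦

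The case closest to the practice of Corberán et al. (2025) is $K=K_0$.

**Corollary 1.** *Let $K=K_0\ge2$. For $0\le\eta\le1/4$,*
$$\Lambda_\eta(K,K)=\Theta(\sqrt K+\eta K).$$
*Over the instances for which $K$ is admissible, the supremum of $t_K/t_\infty$ is $1+\Theta(1/\sqrt K)$ in the continuous problem and $2K/(K+1)$ for any mesh $\eta\ge1/4$.*

**Proof.** Here $j=K-1\ge K/2$ and, for $\eta\le 1/4$, $2\eta K-1\le\alpha\le2\eta K$. The first statement follows from Propositions 6 and 9(b).

If $t_K>t_\infty$, then $t_\infty\ge(K+1)/2$ by Proposition 1. Dividing the bounds $4\sqrt{2K}$ and $(K-1)/2$ by $(K+1)/2$ gives the upper bounds on the two ratios. The lower bounds come from the instance of Proposition 6, where $t_\infty\le K$, and that of Proposition 8 with $\eta=1/4$. ♦

### 5.2. Distance-constrained vehicle routing

Consider a feasible DVRP instance with one depot and finitely many customers in the Euclidean plane, no service times, and closed tours of length at most 1. Let $T^*$ be the minimum total length, $V$ the minimum number of tours, and $T_V$ the minimum total length with $V$ tours.

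For $V\ge2$, merging gives $V<2T^*$. In a general metric this cannot be improved, as shown by a star whose leaves are at distance slightly above $1/4$ from the depot.

**Corollary 2.** *In the Euclidean plane, if $V\ge2$, then*
$$T^*\le T_V\le V\le T^*+4\sqrt{2T^*}.$$
*There are instances with arbitrarily large $T^*$ for which $T_V\ge T^*+\sqrt{T^*}/5000$.*

**Proof.** The first two inequalities are immediate. For the third, take an irreducible solution of length $T^*$, which has $n<2T^*$ tours. Regard the tours as flights consisting only of deadheading moves, and apply Proposition 2 with $\eta=0$. Merges and crossovers keep every point of the original tours, so all customers are still visited.

For the last statement, take the flower of Proposition 6 with $K=K_0\ge2$ and the depot at $o$. It consists of finitely many straight segments. Place customers along them at spacing $\delta$, omitting those close to the end of a segment or to the boundary of an inner or outer disc. This can be done so that the open discs of radius $\delta/2$ about the customers are disjoint, avoid $o$ and those boundaries, and cover all but a length $o(1)$ of the flower as $\delta\to0$.

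Every solution has length at least $\delta$ in each of these small discs. The flights of Proposition 6 visit all customers. Hence $S-o(1)\le T^*\le S$ and $V\le K$, where $K/2<S\le K$.

A tour visiting all customers of two coils has length at least $1-o(1)$ in their inner discs and at least $4\rho$ in the two surrounding annuli. It is infeasible for small $\delta$. With at most $K$ tours, at least $N-K$ inner discs are therefore visited by two tours, and the tours have length at least $4\rho$ in each corresponding annulus. The flower has length only $(\sqrt{15}-\sqrt3)\rho<3\rho$ in an annulus. Counting the small discs outside these annuli as well, we get
$$T_V\ge S-o(1)+(N-K)\rho .$$
Finally, $(N-K)\rho\ge(K-1)^2/(1248K^{3/2})\ge\sqrt K/4992$. The claim follows for sufficiently small $\delta$. ♦

## 6. Conclusions

We have determined the order of the worst-case loss caused by limiting the number of flights in the planar MM-MT-dLARP, for every limit at or above an admissible value $K_0$. At $K=K_0\ge2$ the loss has order $\sqrt K$ flight ranges, and it decreases quadratically to zero as $K$ approaches $2K_0-1$. At $K=K_0$, a digitization retains this worst-case order precisely when its mesh is $O(1/\sqrt K)$. When required edges may cost a quarter of the range, the elementary merging bound is exact.

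The constants have not been optimized. For $K=K_0$, our explicit bound $4\sqrt{2K}$ improves on $(K-1)/2$ only when $K\ge130$, so the exact loss in the continuous problem for small $K$ remains open. For meshes between $1/8$ and $1/4$ and general $K$, we have determined the loss only up to an additive term $O(\sqrt{K_0})$.
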